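# Online Sensor Selection with Cube-Root Regret and an Optimal Use of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor network must repeatedly select $k$ of its $n$ sensors to maximize an unknown, arbitrarily changing submodular utility. The Distributed Online Greedy algorithm of Golovin, Faulkner and Krause learns from the marginal gains of the selected sensors, and has $(1-1/e)$-regret $O(k\sqrt{nT\log n})$ after $T$ rounds. We show that the square-root rate can be beaten, uniformly in $k$. For $n\ge k^2$ and any sequence of utilities fixed in advance, we give an efficient algorithm with regret $\tilde O(n^{2/3}T^{1/3})$ under the same feedback. We also determine how much feedback is needed. If only $N$ marginal gains may be evaluated, then over a polynomial range of $N$ the minimax regret is $\tilde\Theta(nkT/N)$. It thus decays as $1/N$, rather than at the usual rate $1/\sqrt N$. The lower bound holds for target detection objectives and needs no computational assumption.

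## 1. Introduction

Deciding which sensors to activate is difficult when the value of their measurements is unknown and changes over time. Golovin, Faulkner and Krause [9] model this value by a sequence of monotone submodular functions. Their algorithm, DOG, builds each set in $k$ stages. Every stage runs the bandit algorithm EXP3 [1], rewarded by the marginal gain of the sensor it selects. DOG earns a $1-1/e$ fraction of the reward of the best fixed set, up to an additive $O(k\sqrt{nT\log n})$.

The fraction $1-1/e$ is optimal for efficient algorithms unless P = NP [5]. The $\sqrt{nT}$ term also looks unavoidable, since a bandit algorithm must pay it to match the best arm. We show that it is avoidable, because a stage does not need to match the best arm.

**Testing a fraction of the sensors.** Suppose marginal gains are about $1/k$, and the optimal sensors beat our current choices by a relative margin $\gamma$. Detecting this takes about $k/\gamma^2$ evaluations per sensor, or $nk/\gamma^2$ in all. Now test only a random $\gamma$ fraction of the sensors, using $nk/\gamma$ evaluations. This finds a $\gamma$ fraction of the optimal set. Once selected, these sensors have zero marginal gain, which strengthens the greedy inequality in all later stages. The improvement is of the same order as the margin we lost.

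Making this argument work for changing utilities takes care. A sensor's advantage may come and go at any time scale, promising sensors compete for one slot, and testing a bad sensor costs reward.

**Our main contributions.**

- An efficient algorithm, *Challenger Online Greedy* (COG), with regret $\tilde O(\min\{n^{2/3}T^{1/3},\,n\sqrt k\})$ for $n\ge k^2$.
- A lower bound of $\tilde\Omega(nkT/N)$ for all algorithms that evaluate at most $N$ marginal gains, for $N$ between $nk$ and about $nk^{3/2}$.
- A matching upper bound for $N\le kn^{1/3}T^{2/3}$.

With unlimited evaluations our lower bound is only $\tilde\Omega(n)$, so we do not claim that the exponent $1/3$ is optimal. Proofs are given in the appendices.

## 2. The Online Sensor Selection Problem

Let $V$ be a set of $n\ge2$ sensors, and let $f_1,\dots,f_T:2^V\to[0,1]$ be monotone submodular functions. The sequence is arbitrary but fixed in advance, and $T$ is known.

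In round $t$ the algorithm selects a list of $k$ sensors, where repeated and empty entries are allowed. Let $S_{t,i}$ be the set of its first $i$ entries. The algorithm earns $f_t(S_{t,k})$. It may then *evaluate* any position $i$, which reveals $f_t(S_{t,i})-f_t(S_{t,i-1})$. It receives no other feedback. DOG makes $kT$ evaluations, each followed by a weight update message. Define

$$\mathrm{OPT}=\max_{|O|=k}\sum_t f_t(O),\qquad \mathrm{ALG}=\mathbb E\sum_t f_t(S_{t,k}).$$

The *regret* is $(1-1/e)\,\mathrm{OPT}-\mathrm{ALG}$.

**Notation.** Let $\lambda=C_0\ln(nT)$ for a sufficiently large constant $C_0$. The notation $\tilde O$ hides powers of $\lambda$. We write $x\lesssim y$ for $x\le Cy$, where $C$ denotes an absolute constant independent of $C_0$. For a sequence $h$ and a set of rounds $J$, let $h(J)=\sum_{t\in J}h_t$. We write $\Sigma h$ for the sum over all rounds. Products of sequences are taken round by round.

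## 3. An Algorithm with Cube-Root Regret

As in [9], we first treat a single stage and then run $k$ stages in sequence.

### 3.1 Selection of a Single Sensor

A stage faces a fixed sequence of sets $P_t\subseteq V$, the sensors already selected, and of gains $g_t:V\to[0,1]$ that vanish on $P_t$. It sees $P_t$, selects $v_t$, and earns $G_t=g_t(v_t)$. It learns $G_t$ only by evaluating it.

Our protocol takes parameters $\delta\in(0,1]$ and $\varepsilon\in[1/(3k),1]$. Set

$$\zeta=\delta^2+\frac kn,\qquad \nu=\frac{\varepsilon}{\lambda^7},\qquad R_0=\frac{n}{k\delta\nu},\qquad K=\lambda^6,\qquad \Lambda=\lceil4K\lambda\rceil .$$

We assume $\delta\ge1/T$ and $\delta+\zeta\le\lambda^{-12}$. Otherwise the protocol selects arbitrarily and never evaluates. Let $\kappa$ be the power of two in $[\lambda^{-2},2\lambda^{-2})$. An *accuracy* is a power of two $\gamma\in[k/n,\kappa]$. A *scale* is a number $R=2^jR_0$ with integer $0\le j\le\lambda/10$.

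In each round the protocol first computes several proposals. It then draws an independent *label* from a fixed distribution, which decides which proposal is selected. Each component learns only from rounds that carry its own labels.

**Pools.** A pool with accuracy $\gamma$ and scale $R$ tries to improve on a given sequence of proposals $a_t$, the *incumbent*. Write $\theta_t=g_t(a_t)$. The pool has $m=\lceil\gamma n/(\nu k)\rceil$ *challengers*. Each holds one sensor, drawn uniformly and independently at the start. In round $t$, challenger $c$ suggests a sensor $z_{c,t}$. This is its own sensor, unless that sensor is in $P_t$ or $c$ has retired, in which case $z_{c,t}=a_t$.

The pool owns $m+1$ labels, each of probability $\rho=\lambda/(\gamma R)$. Label $c$ selects and evaluates $z_{c,t}$, and label $0$ selects and evaluates $a_t$. This gives the unbiased estimates

$$\hat g_{c,t}=g_t(z_{c,t})\,\mathbf 1[\text{label }c]/\rho,\qquad \hat\theta_t=\theta_t\,\mathbf 1[\text{label }0]/\rho .$$

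Challenger $c$ *retires* permanently once the running sum of $\hat g_{c,t}-\hat\theta_t$ falls below $-R/\delta$.

**Bidders.** A bidder has a set of experts. In each round, expert $e$ suggests a sensor and then receives a score $y_{e,t}$. Its weight evolves by

$$w_{e,1}=e^{-\lambda},\qquad w_{e,t+1}=e^{-\lambda}+w_{e,t}(1+y_{e,t}/R).$$

Let $W_t=\sum_e w_{e,t}$. The bidder proposes the suggestion of $e$ with probability $p_{e,t}=w_{e,t}/(1+W_t)$, and otherwise proposes $a_t$. Every pool has two bidders.

- The *leader* has one expert per challenger $c$. It suggests $z_{c,t}$ and scores $\hat g_{c,t}-(1+\gamma)\hat\theta_t$.
- The *fallback* has one expert per pair $(c,u)$ with $u\in V$. If $u\in P_t$, it suggests $z_{c,t}$ and scores $\hat g_{c,t}/2-\hat\theta_t$. Otherwise it suggests $a_t$ and scores $0$.

> **The Challenger Protocol$(\delta,\varepsilon)$**
>
> 1. *Base.* Run EXP3 with exploration parameter $\delta$ on $\lceil\lambda n/k\rceil$ independent uniform sensors. It proposes $a^0_t$ in every round. It owns one label of probability $\delta$, on which $a_t^0$ is selected, evaluated and fed back.
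> 2. *Layers.* For $\ell=1,\dots,2\Lambda+1$, layer $\ell$ has one pool for each accuracy and scale, with incumbent $a^{\ell-1}_t$. Its proposal $a^\ell_t$ is that of a uniformly random one of its bidders.
> 3. *Mixture.* Let $\bar a_t=a_t^\ell$ with probability $\pi_\ell=\varphi_\ell+K(\varphi_{\ell-1}-\varphi_\ell)$, for $1\le\ell\le2\Lambda$. Here $\varphi_\ell\propto(1-\frac1{4K})^{|\ell-\Lambda|}$, normalized so that $\sum\pi_\ell=1$.
> 4. *Final pool.* Call the labels above *probes*, and let $\beta$ be their total probability. Let $\xi_t$ be the sensor that a fresh label, conditioned to be a probe, would select. The final pool has incumbent $\bar a_t$ and one challenger, which always suggests $\xi_t$. It has $\gamma=1/4$ and $R=4\lambda/\beta$, so its two labels have probability $\beta$ each.
> 5. *Remaining labels.* With probability $\frac12-\beta$ select $\bar a_t$. With probability $\frac12-2\beta$ select the proposal of the final pool's fallback. Neither is evaluated.

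A layer has at most $\lambda^2$ bidders, and each of its pools has $(m+1)\rho\le3\lambda\delta$. Hence $\delta\le\beta\lesssim\lambda^{10}\delta$, and in particular $\beta\le1/8$. Each round is evaluated independently with probability $3\beta=\tilde O(\delta)$.

**Theorem 1.** *Fix a set $O$ of $k$ sensors and numbers $0\le\mu_t\le\frac1k\sum_{o\in O}g_t(o)$. Let $s_t=|O\cap P_t|/k$ and $\chi_t=\mathbf 1[v_t\in O\setminus P_t]$. The Challenger Protocol satisfies*

$$\mathbb E\,\Sigma(\mu-G)\;\le\;\frac{\varepsilon}{1000}\,\mathbb E\,\Sigma\mu\chi\;-\;\frac1{1000}\,\mathbb E\,\Sigma s(\mu+G)\;+\;\tilde O\Big(\zeta\,\Sigma\mu+\frac{n}{k\delta\varepsilon}\Big).$$

The first term on the right lets the stage fall behind $O$ in proportion to how often it selects a new member of $O$. The second term repays this debt for the earlier stages.

### 3.2 The Challenger Online Greedy Algorithm

COG$(\delta)$ runs $k$ independent copies of the protocol. Stage $i$ has $P_t=S_{t,i-1}$, gains $g_t(v)=f_t(P_t\cup\{v\})-f_t(P_t)$, and parameter $\varepsilon_i=(k-i+1)/(3k)$. With this choice the repayments cover the debts.

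**Theorem 2.** *COG$(\delta)$ makes $\tilde O(\delta kT)$ evaluations in expectation, and*

$$\mathrm{ALG}\ \ge\ \Big(1-\frac1e+\frac1{10k}-\tilde O\big(\delta^2+k/n\big)\Big)\mathrm{OPT}-\tilde O(n/\delta).$$

**Corollary 3.** *For $n\ge k^2$, an efficient algorithm has regret $\tilde O(\min\{n^{2/3}T^{1/3},\,n\sqrt k\})$.*

**Remark.** In the star network model of [9], the base station can run COG with $O(k)$ messages per round. It stores $\tilde O(n^2)$ weights, so COG does not keep the small server memory achieved in [9]. The hidden logarithmic factors are large, and we have not optimized them.

## 4. The Limited Evaluation Model

We now allow at most $N$ evaluations on every run, chosen adaptively. In a *detection objective*, $f_t(S)=1$ if $S$ contains a sensor that detects the target of round $t$, and $f_t(S)=0$ otherwise.

**Theorem 4.** *Let $n\ge k^2$ and $nk\le N\le nk^{3/2}/\lambda^2$. Every algorithm that makes at most $N$ evaluations has regret at least $nkT/(7\lambda N)$ on some fixed sequence of detection objectives.*

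In the hard instance, $k$ hidden sensors together detect every target, while each alone is only slightly better than an ordinary sensor. Finding a small fraction of them would erase the regret. We show that with high probability no algorithm finds even this fraction. Together with Theorem 2, this gives a tight tradeoff.

**Corollary 5.** *If $n\ge k^2$ and $nk\le N\le\min\{kn^{1/3}T^{2/3},\,nk^{3/2}/\lambda^2\}$, then the minimax regret with $N$ evaluations is $\tilde\Theta(nkT/N)$.*

Theorem 4 also applies to unrestricted algorithms. Use it on the first $n$ rounds with $N=nk$, and set $f_t=0$ afterwards. This gives regret $\Omega(n/\log n)$ whenever $T\ge n$ and $(2C_0\ln n)^4\le k\le\sqrt n$.

## 5. Related Work

**Online submodular maximization.** Radlinski et al. [18] and Streeter and Golovin [20] made the greedy algorithm [15] online by placing a learner in each stage. DOG [9] and COG both use this reduction. Harvey et al. [10] improved the bounds under full information. When only the value of the whole set is observed, Pasteris et al. [17] obtain $\tilde O(\sqrt{nkT})$ for sum-max objectives, and Nikolaou and Terzi [16] obtain $O(k\sqrt{nT\log(n/k)})$ in general. All of these rates are square-root in $T$. The lower bounds of Tajdini et al. [21] concern a greedy benchmark.

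Greedy has a surplus of order $1/k$ over $1-1/e$, which [16] uses to pay for exploration. We also use it, to absorb lower-order terms and to obtain the $n\sqrt k$ bound. It does not explain the cube-root rate, since it is negligible until the regret per round falls to about $1/k$.

**Techniques.** Subsampling in each greedy stage appears in [13], and was used for stochastic bandits in [7]. That $1-1/e$ can be beaten when $k$ is a constant fraction of $n$ is shown in [6]. Trading the number of candidates against testing accuracy is familiar from Hyperband [12]. Our bidders combine the Prod update [4], its use against a baseline [19], a weight floor in the spirit of [11], and time selection [2]. Planted instances for submodular lower bounds go back to [14]. In ordinary label-efficient prediction the optimal regret decays as $1/\sqrt N$ [3], in contrast with Corollary 5.

## 6. Conclusions

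For $n\ge k^2$, the regret bound of DOG can be improved to $\tilde O(n^{2/3}T^{1/3})$ with the same feedback. In the range of Corollary 5, COG uses its evaluations optimally up to logarithms. Our analysis relies on the utilities being fixed in advance. It remains open where between $n$ and $n^{2/3}T^{1/3}$ the unrestricted minimax regret lies, and whether the new rate is possible with as little memory as DOG uses.

## Appendix A. Results for a Single Stage

We analyze one pool, then one layer, and then prove Theorem 1. If $\delta<1/T$ or $\delta+\zeta>\lambda^{-12}$, the theorem is trivial, because its error term can be taken to exceed $2\Sigma\mu$. We exclude these cases, and set

$$D=\zeta\,\Sigma\mu+R_0\ \ge 1,\qquad \sigma=\delta+\zeta .$$

### A.1 Pools

Write $g_{c,t}=g_t(z_{c,t})$ and $q_t=W_t/(1+W_t)$. Define the *profit* $\Gamma\ge0$ of a bidder by

$$\Gamma=R\ln(1+W_{T+1})+\begin{cases}\frac\gamma2\sum_t q_t(\theta_t+\hat\theta_t)&\text{for a leader,}\\[2pt] \frac12\sum_t\sum_{c,u}p_{(c,u),t}\,\mathbf 1[u\in P_t]\,g_{c,t}&\text{for a fallback.}\end{cases}$$

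**Lemma 6.** *The expected total gain of a bidder's proposals is at least $\mathbb E\,\Sigma\theta+\mathbb E\,\Gamma-1$.*

*Proof.* All scores satisfy $|y|\le2/\rho=2\gamma R/\lambda$, so the weights are positive. With $M$ experts, the update gives

$$\ln(1+W_{t+1})\le\ln(1+W_t)+\frac1R\sum_e p_{e,t}y_{e,t}+Me^{-\lambda}.$$

Since $RM(T+1)\le e^{\lambda}$, summing yields $R\ln(1+W_{T+1})\le1+\sum_{t,e}p_{e,t}y_{e,t}$. Take expectations. The probabilities and suggestions are fixed before the label is drawn, so each estimate may be replaced by its mean. Rearranging gives the claim. ∎

Let $J_u=\{t:u\in P_t\}$. Call a pool *accurate* if

$$|\hat h(J)-h(J)|\le\eta\,h(J)+\gamma R/\eta \tag{A.1}$$

for both $\eta\in\{\gamma,\delta\}$, every $J$ that is an interval or a set $J_u$, and every $h\in\{\theta,g_1,\dots,g_m\}$, where $g_c$ here denotes the sequence $(g_{c,t})_t$. For a pool in a layer, we require this for every sensor that each challenger *might* hold. The event is then determined by the labels and the incumbent.

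**Lemma 7.** *With probability at least $1-e^{-\lambda/2}$, all pools are accurate. In an accurate pool the following hold.*

*(a) For each interval $J=[t,t')$, the leader's weights satisfy*

$$R\ln\frac{w_{c,t'}}{w_{c,t}}\ge-2\theta(J)-3R .$$

*If $x=g_c(J)-\theta(J)\ge0$, the left side is also at least $x/2-6\gamma\theta(J)-3R$.*

*(b) For every challenger $c$, the fallback's profit satisfies $\Sigma s g_c\le8\,\Sigma s\theta+4\Gamma+8\lambda R$.*

*Proof.* Each $h_t\in[0,1]$ is fixed before the label is drawn. By $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $\exp(\pm\eta\rho\hat h_t)$ is at most $\exp(\rho(\pm\eta+\eta^2)h_t)$. Markov's inequality for the resulting supermartingales shows that (A.1) fails with probability at most $2e^{-\lambda}$. There are at most $e^{\lambda/2}/2$ such conditions.

For any score, $R\ln(1+y/R)\ge y-y^2/R\ge y-2\gamma|y|/\lambda$. For the leader this is at least $(1-\gamma)\hat g_{c,t}-(1+2\gamma)\hat\theta_t$. By (A.1) with $\eta=\gamma$, the sum over $J$ is at least

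$$(1-2\gamma)g_c(J)-(1+4\gamma)\theta(J)-3R=(1-2\gamma)x-6\gamma\theta(J)-3R .$$

As $\gamma\le1/4$, this proves (a). The same computation for expert $(c,u)$, whose initial weight is $e^{-\lambda}$, gives $\Gamma\ge g_c(J_u)/4-2\theta(J_u)-2\lambda R$. Averaging over $u\in O$ proves (b). ∎

### A.2 Layers

Let $\theta^\ell_t=g_t(a^\ell_t)$, and define

$$r_\ell=\mathbb E\,\Sigma(\mu-\theta^\ell),\qquad b_\ell=\mathbb E\,\Sigma s(\mu+\theta^\ell),\qquad d_\ell=\mathbb E\sum_t\mu_t\mathbf 1[a^\ell_t\in O\setminus P_t].$$

The main lemma says that if a layer falls behind $O$, then the next layer either earns more or often proposes members of $O$.

**Lemma 8.** *For $0\le\ell\le2\Lambda$ we have $r_{\ell+1}\le r_\ell+1$ and*

$$r_\ell+b_\ell/40\ \le\ K\big(r_\ell-r_{\ell+1}+\nu d_{\ell+1}+2D+\sigma\max\{0,-r_\ell\}\big).$$

*Proof.* Let $\mathcal F$ consist of the labels of all rounds and all randomness of the base and of layers $1,\dots,\ell$. Given $\mathcal F$, the sequence $\theta=\theta^\ell$ is fixed. The sensors held in layer $\ell+1$ are still independent and uniform, and each challenger's weights depend only on its own sensor. This is where we use that the gains are fixed in advance.

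Let $\Phi$ be the sum of $\mathbb E[\Gamma\mid\mathcal F]$ over all bidders of layer $\ell+1$. Let $\Psi$ be the sum, over its leaders, of $\mathbb E[\sum_t\mu_t\mathbf 1[\text{proposal}\in O\setminus P_t]\mid\mathcal F]$. Lemma 6 gives $r_{\ell+1}\le r_\ell+1$. Since the layer follows a uniformly random bidder,

$$\mathbb E\,\Phi\le\lambda^2(r_\ell-r_{\ell+1}+1),\qquad \mathbb E\,\Psi\le\lambda^2d_{\ell+1}. \tag{A.2}$$

Fix an outcome of $\mathcal F$ for which the pools of layer $\ell+1$ are accurate, and let $r=\Sigma(\mu-\theta)$. Within this proof, a bar or "avg" denotes the average over $o\in O$.

*Step 1: a scale for each optimal sensor.* Define

$$X_o(J)=\sum_{t\in J}\mathbf 1[o\notin P_t]\,(g_t(o)-\theta_t),\qquad Z_o=\max_{0\le t\le T}\big(-X_o([1,t])\big).$$

Let $R_o$ be the least scale that is at least $2\delta Z_o+4\zeta\Sigma\theta$. Then

$$\zeta\Sigma\theta\le R_o\le R_0+4\delta Z_o+8\zeta\Sigma\theta .$$

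A challenger holding $o$ at a scale $R\ge R_o$ never retires. Indeed, by (A.1) with $\eta=\delta$, its running sum stays at least $-Z_o-2\delta\Sigma\theta-R/(2\delta)\ge-R/\delta$. For such a challenger, $g_c(J)-\theta(J)=X_o(J)$.

*Step 2: three bounds in terms of profit.* A pool with at least $\alpha n/k$ challengers, where $\alpha\le1$, holds a member of $O$ with probability at least $\alpha/2$. The first such member is uniform in $O$. This gives a sampling principle. Assign to each $o$ a number $h_o\ge0$ and a bidder of such a pool, whose profit is at least $h_o$ whenever the pool holds $o$. Then $\Phi\ge\alpha\bar h/2$. We apply this three times.

First, define the *heavy part* of an interval by

$$H(J)=\operatorname{avg}_o\big(X_o(J)-12\kappa\theta(J)-4\lambda R_o\big)^+ .$$

We claim that for disjoint intervals $J^1,J^2,\dots$,

$$\sum_jH(J^j)\lesssim\Phi/\kappa. \tag{A.3}$$

Consider the leader of pool $(\kappa,R_o)$ when challenger $c$ holds $o$, and let $\psi_t=R_o\max\{0,\ln w_{c,t}\}$. This quantity can decrease only when $q_t\ge1/2$, and then by at most $2\hat\theta_t$. So its total decrease is at most $8\Gamma/\kappa$. Since $\psi_{T+1}\le\Gamma$, its total increase is at most $9\Gamma/\kappa$. By Lemma 7(a) and $w\ge e^{-\lambda}$, it increases over $J^j$ by at least $\frac12(X_o(J^j)-12\kappa\theta(J^j)-4\lambda R_o)$ whenever this is positive. The principle with $\alpha=1$ gives (A.3).

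Second, a challenger that holds $o$ and never retires has $g_{c,t}\ge g_t(o)$. Lemma 7(b) for pool $(\kappa,R_o)$ and the principle with $\alpha=1$ give

$$\Sigma s\mu\le8\,\Sigma s\theta+8\lambda\bar R+8\Phi. \tag{A.4}$$

Third, let $\gamma_*$ be the least accuracy that is at least $\delta$, so that $\delta\gamma_*\le2\zeta$. The number $U_o=X_o([1,T])+Z_o\ge0$ is the value of $X_o$ on a suffix of the rounds. By Lemma 7(a), if pool $(\gamma_*,R_o)$ holds $o$, its leader has profit at least $U_o/2-6\gamma_*\Sigma\theta-2\lambda R_o$. The principle with $\alpha=\delta$ gives

$$\delta\bar U\lesssim\Phi+\zeta\Sigma\theta+\delta\lambda\bar R .$$

We also have $\bar Z\le\bar U-r$ and $\Sigma\theta=\Sigma\mu-r$. Substitute these into the upper bound on $\bar R$ from Step 1, and absorb the term $\delta\lambda\bar R$ on the left. This gives

$$\bar R\le C(D+\Phi)-(8\delta+C\zeta)\,r. \tag{A.5}$$

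*Step 3: blocks in which optimal sensors have a lead.* Let $Y_t=\mu_t-(1-s_t/2)\theta_t$. Then $Y(J)\le\bar X(J)$ and $Y_t\le\mu_t-\theta_t/2$. Put $L=8\lambda\bar R$ and $A=20\lambda L$.

Cut time into consecutive *blocks*, ending a block as soon as its $\theta$-sum reaches $L$. Every block $B$ has $\theta(B)\le2L$, so $Y(B)\le H(B)+L$. Discard the last two blocks, and give each remaining block the *value* $\min\{Y(B),L\}$. By (A.3),

$$\Sigma Y\le(\text{total value})+2L+C\Phi/\kappa .$$

Call a remaining block *thick* if $\mu(B)\ge L/4$. Every other remaining block has value at most $-L/4$.

Call a run of consecutive blocks *steep* if it has $M\ge1$ thick blocks and value at least $A(1+\log_2M)$. Every run of value at least $\lambda A$ is steep. Cutting greedily gives at least $(\text{total value})/(2\lambda A)-1$ disjoint such runs. Inside each, choose an inclusion-minimal steep run, and call it a *window*. Thus

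$$\Sigma Y\lesssim\lambda A\,(1+\#\text{windows})+\Phi/\kappa. \tag{A.6}$$

Consider a window with $M$ thick blocks. We have $M\ge2$, since $A>L$. Its value is positive, so it has at most $5M$ blocks and $\theta$-sum at most $\Theta=10ML$. Call its last $\lfloor M/2\rfloor$ thick blocks *late*. By minimality, the part of the window from a late block $B$ onward has value less than $A\log_2M$. Hence the part $I_B$ of the window before $B$ satisfies $\bar X(I_B)\ge A$.

By (A.3), at most $C\Phi/(\kappa A)$ windows have a late block with $H(I_B)>A/4$. Consider any other window and a late block $B$ in it. Let $R'_o\le R_o+2L$ be the least scale that is at least $\max\{R_o,L\}$, and set

$$\Delta_o=X_o(I_B)-2L-4\lambda R'_o .$$

Let $\gamma_{o,B}$ be the largest accuracy that is at most $\Delta_o/(12\Theta)$, or $0$ if there is none. From the start of the window to any point of $B$, the sum $X_o$ is at least $X_o(I_B)-2L$. Lemma 7(a) therefore gives:

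> $(*)$ If $\gamma_{o,B}>0$, every challenger holding $o$ in pool $(\gamma_{o,B},R'_o)$ has leader weight at least $1$ throughout $B$.

We have $\bar\Delta\ge A/2$, and so

$$\operatorname{avg}_o\min\{\Delta_o,12\kappa\Theta\}\ge A/2-H(I_B)\ge A/4 .$$

Since $\gamma_{o,B}\ge\frac12\min\{\Delta_o/(12\Theta),\kappa\}-k/n$, it follows that $\operatorname{avg}_o\gamma_{o,B}\ge A/(96\Theta)-k/n$.

Let $Q=L\sum_B\operatorname{avg}_o\gamma_{o,B}$, summed over the late blocks of all these windows. A window has between $M/3$ and $M$ late blocks, and its $\theta$-sum is at least $ML$. So it contributes to $Q$ at least $A/2880$ minus $k/n$ times its $\theta$-sum. Therefore

$$A\cdot\#\text{windows}\lesssim Q+\zeta\Sigma\theta+\Phi/\kappa. \tag{A.7}$$

*Step 4: a lead gives either profit or a proposal from $O$.* We claim that

$$Q\lesssim\Phi+\nu\Psi+\kappa\,\Sigma s\mu. \tag{A.8}$$

Fix a pool $(\gamma,R)$ with $R\ge L$, and consider the pairs $(o,B)$ assigned to it in $(*)$. Let $\tau_B$ be the probability, given $\mathcal F$, that its leader has $W_t\ge1$ for some $t\in B$. Since $B$ is thick,

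$$\gamma L\ \le\ \gamma L\tau_B\;+\;4\kappa\sum_{t\in B}\mu_t\mathbf 1[o\in P_t]\;+\;4\gamma(1-\tau_B)\sum_{t\in B}\mu_t\mathbf 1[o\notin P_t].$$

We bound the contribution of each term to $Q$.

For the first term, suppose $W_t\ge1$ somewhere in $B$. By Lemma 7(a) and $R\ge L$, we have $W\ge e^{-11}$ throughout the next block. That block has $\theta$-sum at least $L$, because we discarded the last two blocks. So it adds $\Omega(\gamma L)$ to the leader's profit, and $\gamma L\sum_B\tau_B\lesssim\mathbb E[\Gamma\mid\mathcal F]$. Over all pools, the first terms contribute $O(\Phi)$.

Each pair $(o,B)$ is assigned to at most one pool, so the second terms contribute at most $4\kappa\Sigma s\mu$.

For the third term, challenger $c$ holds $o$ with probability $1/n$. Independently, with probability at least $1-\tau_B$, the other challengers have total weight below $1$ throughout $B$. When both events occur, $(*)$ shows that the leader follows $c$ with probability at least $1/3$ in each round of $B$. Summing over $c$, in each round $t\in B$ with $o\notin P_t$ the leader proposes $o$ with probability at least

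$$\frac{m(1-\tau_B)}{3n}\ge\frac{\gamma(1-\tau_B)}{3\nu k}.$$

So the third terms contribute at most $12\nu\Psi$. This proves (A.8).

*Step 5: combining the bounds.* From (A.6)–(A.8), $A=160\lambda^2\bar R$ and $\zeta\Sigma\theta\le\bar R$, we get

$$r+\tfrac12\Sigma s\theta=\Sigma Y\lesssim\lambda^3(\bar R+\Phi)+\lambda\nu\Psi+\lambda^{-1}\Sigma s\mu .$$

Add $1/20$ times (A.4). Since $\lambda$ is large, this gives

$$r+\tfrac1{40}\Sigma s(\mu+\theta)\lesssim\lambda^3(\bar R+\Phi)+\lambda\nu\Psi .$$

Substitute (A.5), which is linear in $r$, and take expectations over $\mathcal F$. The outcomes with an inaccurate pool change the bound by at most $1$. Finally apply (A.2). The factor $K=\lambda^6$ absorbs the constants. ∎

### A.3 Proof of Theorem 1

*The base.* On $m$ arms with fixed rewards in $[0,1]$, EXP3 with parameter $\delta$ earns in expectation at least $(1-(e-1)\delta)G_{\max}-(m\ln m)/\delta$, where $G_{\max}$ is the reward of the best arm [1, Theorem 3.1]. Our base holds a member of $O$ with probability at least $1-e^{-\lambda}$, and the first such member is uniform in $O$. Apply the EXP3 bound to the rounds with the base label. That label is independent of the current proposal, so dividing by $\delta$ gives

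$$r_0\le2\delta\,\Sigma\mu+\tilde O\big(n/(k\delta^2)\big).$$

Let $r_*=\max\{0,r_0,\dots,r_{2\Lambda+1}\}$. By Lemma 8, $r_*$ obeys a bound of the same form. Also $r_*\le\Sigma\mu$. Hence $\sigma r_*=\tilde O(D)$.

*The mixture.* Consecutive $\varphi_\ell$ differ by a factor $1-\frac1{4K}$. So $\varphi_\ell/2\le\pi_\ell\le2\varphi_\ell$, and $\varphi_0=\varphi_{2\Lambda}\le2e^{-\lambda}$. Let $r_\pi,b_\pi,d_\pi$ be the $\pi$-averages of $r_\ell,b_\ell,d_\ell$.

Multiply Lemma 8 by $\varphi_\ell$, sum over $0\le\ell\le2\Lambda$, and move the terms $K(r_\ell-r_{\ell+1})$ to the left. For $1\le\ell\le2\Lambda$, the coefficient of $r_\ell$ becomes exactly $\pi_\ell$. The boundary terms total at most $1$. Using $\max\{0,-r_\ell\}\le r_*-r_\ell$, we obtain

$$r_\pi+b_\pi/80\le CK(\nu d_\pi+D)+2K\sigma(r_*-r_\pi).$$

Move $2K\sigma r_\pi$ to the left and divide by $1+2K\sigma\le2$. Since $K\nu=\varepsilon/\lambda$,

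$$r_\pi\le-b_\pi/160+C\varepsilon d_\pi/\lambda+\tilde O(D). \tag{A.9}$$

*The probes.* A challenger's running sum, stopped at retirement, is at least $-R/\delta-1/\rho$. After retirement the challenger suggests the incumbent. So by unbiasedness, $\mathbb E\,\Sigma(g_c-\theta)\ge-R/\delta-1/\rho$. Each pool in a layer has $m(\rho R/\delta+1)\le4\lambda R_0$. Summing over all probes,

$$\beta\,\mathbb E\sum_t\big(\mu_t-g_t(\xi_t)\big)\le\beta r_*+\tilde O(R_0)=\tilde O(D).$$

*The selected sensor.* The sensor $v_t$ is distributed as $\xi_t$ with probability $2\beta$, as $\bar a_t$ with probability $1/2$, and as the final fallback's proposal otherwise. Let $F\ge0$ be that bidder's expected profit. By Lemma 6 and $\beta\le1/8$,

$$\mathbb E\,\Sigma(\mu-G)\le(1-2\beta)r_\pi-F/4+\tilde O(D),\qquad \mathbb E\,\Sigma\mu\chi\ge d_\pi/2. \tag{A.10}$$

By the definition of profit, the fallback's expected gain in rounds where it departs from $\bar a_t$ is at most $2F$. By Lemma 7(b),

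$$\mathbb E\sum_ts_tg_t(\xi_t)\le8b_\pi+4F+32\lambda^2/\beta+1 .$$

Together these give

$$\mathbb E\,\Sigma s(\mu+G)\le3b_\pi+3F+\tilde O(1). \tag{A.11}$$

Add $1/1000$ times (A.11) to the first inequality of (A.10), and substitute (A.9). The coefficients of $b_\pi$ and $F$ are negative. The remaining term $C\varepsilon d_\pi/\lambda$ is at most $\varepsilon\,\mathbb E\,\Sigma\mu\chi/1000$. This proves the theorem. ∎

## Appendix B. Results for Challenger Online Greedy

*Proof of Theorem 2.* Let $O$ attain OPT. For the moment fix a round and omit its index. In stage $i$ take

$$\mu_i=\big(f(O\cup S_{i-1})-f(S_{i-1})\big)/k .$$

By submodularity this is admissible in Theorem 1, and $\mu_i\le f(O)/k$. Let $G_i,s_i,\chi_i$ be the other quantities of stage $i$. Since $k\mu_i\ge f(O)-f(S_{i-1})$,

$$f(O)-f(S_i)\le(1-1/k)\big(f(O)-f(S_{i-1})\big)+\mu_i-G_i .$$

With $\omega_i=(1-1/k)^{k-i}\in[1/3,1]$, this unrolls to

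$$f(O)-f(S_k)\le(1-1/k)^kf(O)+\sum_i\omega_i(\mu_i-G_i). \tag{B.1}$$

For $j\ge i$, monotonicity gives $\mu_i\le\mu_j+\frac1k\sum_{i\le l<j}G_l$. Summing over $j\ge i$ yields $\varepsilon_i\mu_i\le\frac1{3k}\sum_{j\ge i}(\mu_j+G_j)$. Also $\sum_{i\le j}\chi_i=|O\cap S_j|\le ks_j+1$. Therefore

$$\sum_i\omega_i\varepsilon_i\mu_i\chi_i\le\frac13\sum_j\Big(s_j+\frac1k\Big)(\mu_j+G_j)\le\sum_j\omega_js_j(\mu_j+G_j)+\frac{f(O)+f(S_k)}{3k}. \tag{B.2}$$

No stage is affected by later stages. So, given the randomness of the stages before $i$, the input of stage $i$ is a fixed sequence, and Theorem 1 applies. Sum (B.1) over rounds, take expectations, and use Theorem 1 and (B.2). Since $\sum_i1/\varepsilon_i=\tilde O(k)$,

$$\mathrm{OPT}-\mathrm{ALG}\le(1-1/k)^k\,\mathrm{OPT}+\frac{\mathrm{OPT}+\mathrm{ALG}}{3000k}+\tilde O(\zeta\,\mathrm{OPT}+n/\delta).$$

We may assume $\mathrm{ALG}\le\mathrm{OPT}$. The claim now follows from $(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-1/(8k)$. The bound on evaluations was noted in Section 3.1. ∎

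*Proof of Corollary 3.* Add dummy sensors of zero marginal gain, so that $n$ grows by a sufficiently large polylogarithmic factor. Selecting a dummy means leaving the entry empty. As $n\ge k^2$, the term $\tilde O(k/n)$ in Theorem 2 becomes at most $1/(20k)$. The regret is then at most

$$\Big(\tilde O(\delta^2)-\frac1{20k}\Big)\mathrm{OPT}+\tilde O(n/\delta). \tag{B.3}$$

For $T\ge n$, take $\delta=(n/T)^{1/3}$ to obtain $\tilde O(n^{2/3}T^{1/3})$. For $T<n$ this bound is trivial. Taking $\delta$ equal to $k^{-1/2}$ divided by a polylogarithmic factor makes the first term of (B.3) nonpositive, and gives $\tilde O(n\sqrt k)$. ∎

## Appendix C. Results in the Limited Evaluation Model

*Proof of Theorem 4.* In this proof set

$$\epsilon=\frac{nk}{\lambda N}\in\Big[\frac\lambda{\sqrt k},\frac1\lambda\Big],\qquad p=\frac{1-\epsilon}k,\qquad h=\lfloor\epsilon k\rfloor .$$

Choose a uniformly random $k$-set $O$. In each round, independently, exactly one uniformly random member of $O$ detects the target. Each other sensor detects it independently with probability $p$. Thus $\mathrm{OPT}=T$.

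It suffices to bound the average regret of a deterministic algorithm. We may assume its lists have $k$ distinct sensors, since empty and repeated entries can be deleted and new sensors appended. We may also assume it never makes an evaluation whose answer it already knows.

Suppose a list has $xk\le h$ members of $O$. Using $\ln(1-y)\ge-y-y^2$ for $0\le y\le1/2$, it misses the target with probability

$$(1-x)(1-p)^{(1-x)k}\ge\exp\big(-1+\epsilon(1-x)-x^2-1/k\big)\ge1/e+\epsilon/6 .$$

We will show that, with probability at least $1-1/n$, no list has more than $h$ members of $O$. The regret is then at least $T(\epsilon/6-1/n)\ge\epsilon T/7$, as required.

*A truncated process.* An evaluation of position $j$ returns $1$ exactly when $j$ is the first position that detects the target. If $m$ earlier entries belong to $O$, this has probability

$$q_j=(1-p)^{j-1-m}\cdot\begin{cases}1/k&\text{if entry } j\text{ is in }O,\\ p(1-m/k)&\text{otherwise.}\end{cases}$$

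In the *truncated* process, we draw the first detecting position from these probabilities with $m$ replaced by $\min\{m,h\}$. The two processes agree until some list has more than $h$ members of $O$. So it suffices to bound the probability of this event in the truncated process.

There, $q_j=\Theta(1/k)$ and $\sum_jq_j\le1-1/e+O(\epsilon)\le3/4$. Given negative answers at a set $J$ of positions in the current round, position $j$ answers $1$ with probability $q_j/(1-\sum_{i\in J}q_i)=\Theta(1/k)$.

*Swapping two sensors.* Let each evaluation add $1$ to the *exposure* of the evaluated sensor, and $1/k$ to the exposure of every sensor in the list. The total exposure is at most $2N$. Set $\tau=1000k/(\epsilon^2\lambda)$.

Fix $O$, $u\in O$ and $v\notin O$. Replacing $O$ by $O-u+v$ multiplies the conditional probability of the answer $1$ by some factor $1+\eta$. From the formula for $q_j$:

- $\eta=O(\epsilon)$ if $u$ or $v$ is the evaluated sensor;
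- $\eta=O(1/k)$ if $u$ or $v$ appears only elsewhere in the list;
- $\eta=0$ if neither appears.

Since $1/k\le\epsilon^2$, in every case $\eta^2$ is at most $O(\epsilon^2)$ times the exposure added to $u$ and $v$.

Follow the log-likelihood ratio of $O-u+v$ to $O$, up to and including the first evaluation at which $u$ or $v$ reaches exposure $\tau$. Under $O$, each increment is $O(\epsilon)=O(1/\lambda)$ in absolute value. Its conditional mean and variance are $O(\eta^2/k)$ in absolute value, and these sum to $O(\epsilon^2\tau/k)=O(1/\lambda)$.

Freedman's inequality [8] states that a martingale starting at $0$, with increments bounded by $c$ and total conditional variance at most $w$, ever reaches $a>0$ with probability at most $\exp(-a^2/(2w+2ca))$. So the likelihood ratio stays at least $1/2$, except with probability $e^{-\Omega(\lambda)}$. By a union bound this holds for all pairs $u,v$, except on a *bad event* of probability at most $(nT)^{-10}$.

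*Counting members of $O$.* Fix a round $t$. Name sensors $u_1,u_2,\dots$ in the order in which they reach exposure $\tau$ before round $t$, breaking ties by a fixed rule. Then name the remaining sensors in the list of round $t$. The number of named sensors is at most

$$2N/\tau+k=\epsilon n/500+k\le\epsilon n/400 .$$

Let $\mathcal H_i$ consist of the answers up to the moment $u_i$ is named, together with which of $u_1,\dots,u_{i-1}$ belong to $O$.

Fix a value of $\mathcal H_i$. Call a set $O\ni u_i$ consistent with it *typical* if, for every $v\notin O\cup\{u_1,\dots,u_i\}$, the answers are at least half as likely under $O-u_i+v$ as under $O$. There are at least $n/2$ such $v$, and each swapped set is consistent with $\mathcal H_i$. Any given set arises from at most $k$ such swaps. Since the prior is uniform,

$$\Pr[u_i\in O,\ O\text{ typical}\mid\mathcal H_i]\le4k/n .$$

If $O$ contains $u_i$ and is not typical, the bad event has occurred. By Markov's inequality and a union bound over $i$, the bad event has conditional probability at most $k/n$ given every $\mathcal H_i$, except with probability $n^2(nT)^{-10}$.

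Up to the first such exception, each named sensor belongs to $O$ with conditional probability at most $5k/n$. The number that do is therefore dominated by a binomial variable of mean at most $\epsilon k/80$. This exceeds $h$ with probability at most $(e/80)^{\epsilon k}\le e^{-\lambda}$.

Every sensor in the list of round $t$ is named. A union bound over $t$ gives total probability at most $T(e^{-\lambda}+n^2(nT)^{-10})\le1/n$. ∎

*Proof of Corollary 5.* The lower bound is Theorem 4. For the upper bound, use the algorithm of (B.3) with $\delta$ equal to $N/(kT)$ divided by a polylogarithmic factor, so that it makes at most $N/2$ evaluations in expectation. Stop evaluating if the budget is reached. The number of evaluations is a sum of independent indicators, so this happens with probability at most $e^{-N/6}$. It therefore costs at most $Te^{-N/6}\le6T/N$ in expectation. Finally, $\delta\le(n/T)^{1/3}$ gives $\delta^2T\le n/\delta$, so (B.3) is $\tilde O(n/\delta)=\tilde O(nkT/N)$. ∎
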